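# Defensible core in Shapley-Scarf housing markets with indifferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In housing markets with weak preferences, Zhang (2025) shows that his rectified strong core is nonempty, Pareto efficient, contained in the weak core, and equal to the strong core when the latter is nonempty. We prove all four conclusions under a more permissive notion of blocking. The resulting *defensible core* lies in both the rectified strong core and the bargaining set, and it can be exponentially smaller than their intersection. We characterize it by an ordering of the agents. This gives a polynomial-time membership test, whereas membership in the rectified strong core is shown to be coNP-complete. In unit-demand economies with monotone, possibly joint, ownership and at least as many objects as agents, the defensible core is nonempty for all weak preferences exactly when every object has a veto owner.

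## 1 Introduction

In the housing market of Shapley and Scarf (1974), each agent owns one object and consumes one object, and there is no money. With strict preferences, the top trading cycles (TTC) allocation is the only member of the strong core (Roth and Postlewaite, 1977). Ties remove this clean prediction. The strong core can vanish, and the weak core admits inefficient allocations.

Zhang (2025) responds by restricting the role of unaffected agents, who join a blocking coalition without gaining. Such an agent may take part only if he has no *outside option*, that is, no object outside the coalition that he ranks equally with his assignment. The resulting rectified strong core is nonempty and efficient, lies in the weak core, and equals the strong core when that is nonempty.

This restriction discards many convincing blocks. One outside option disqualifies an agent even if he could never obtain it. We ask instead what the rest of the market can do without the agents who complain. A group is *self-sufficient* if its own endowments can reproduce its members' welfare. It *defends* the allocation against an agent if that agent cannot gain without harming the group. A coalition *objects* if no group of outsiders defends the allocation against any of its members. The *defensible core* is the set of allocations to which no coalition objects.

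Our main result is that the defensible core is nonempty in every housing market (Theorem 1). It strengthens Zhang's theorem in two ways. First, defensible allocations survive every weak block in which the unaffected members' outside options cannot be attained without the agents who gain. Second, the coincidence with the strong core follows from a property that holds even when the strong core is empty. Given a defensible allocation, every allocation with different welfare is weakly blocked by a coalition that reclaims its welfare under the defensible one.

Zhang asks for a characterization of his core. We show that membership in it is coNP-complete (Proposition 1), so it has no efficiently checkable characterization unless P = NP. The defensible core does have one (Theorem 2). Moreover, among the rules that decide whether a group may defend from the indifferences within that group, self-sufficiency is the only one whose core is always nonempty and individually rational (Proposition 2).

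Existence is proved by a trading algorithm (Proposition 3). We also describe, up to indifference, the outcomes of all procedures built from the usual trading and departure operations. They are all defensible, but recognizing them is NP-complete (Proposition 4).

The defensible core contains the exclusion core, which may be empty, and lies in the direct exclusion core and in the bargaining set (Propositions 5 and 6). It thus refines both the bargaining set and the rectified strong core, which Zhang shows to be incomparable. In a family of markets with $3m+3$ agents, it has two elements up to indifference, while those two solutions share at least $2^{m+1}$ (Proposition 7). Finally, we allow agents to own several objects or to own objects jointly, and determine exactly which monotone ownership structures guarantee existence (Theorem 3).

Section 2 sets up the model and Section 3 presents the new core. Section 4 treats algorithms, Section 5 other solutions, and Section 6 general ownership. Section 7 concludes. Proofs are in the appendix.

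**Related literature.** Besides Zhang (2025), our definition draws on two ideas. From Balbuzanov and Kotowski (2019) we take the idea that a coalition may harm those who depend on its endowments. They measure dependence by the objects that agents occupy, while we measure it by the welfare that agents can secure. From Yılmaz and Yılmaz (2022) we take the idea of answering a block with a group that reclaims its original welfare. They prove that the outcomes of a class of TTC mechanisms lie in the bargaining set. Self-sufficient groups also appear in Zhang (2021, 2025), as parts of a blocking coalition. Part (iii) of Theorem 1 is in the spirit of the domination results of Roth and Postlewaite (1977) for strict preferences and of Wako (1991) for markets with a nonempty strong core.

We claim no novelty for the trading technique. It goes back to Alcalde-Unzu and Molis (2011) and Jaramillo and Manjunath (2012), and was unified by Aziz and de Keijzer (2012) and Saban and Sethuraman (2013). Our algorithm is close to that of Kawase (2026), who fixes indifference classes during trading and proves efficiency, weak group strategy-proofness and a weak core property under matroid constraints. His Lemma 4, that no agent can gain while those processed before him keep their classes, parallels a step in our Proposition 3.

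## 2 Preliminaries

### 2.1 The housing market model

A housing market has a set $I$ of $n$ agents, a set $O$ of $n$ objects, and a bijection $\omega:I\to O$ that records ownership. Agent $i$ has a complete and transitive preference $\succsim_i$ on $O$, with strict part $\succ_i$ and indifference $\sim_i$. A *coalition* is a nonempty set of agents. An *allocation* is an injection $\mu:I\to O$, and we call $i$ the *holder* of $\mu(i)$. The cycles of the permutation $\omega^{-1}\mu$ are the *$\mu$-cycles*.

When $\mu$ is understood, we write
$$P_i=\{o:o\succ_i\mu(i)\},\qquad E_i=\{o:o\sim_i\mu(i)\},\qquad R_i=P_i\cup E_i .$$
An allocation $\sigma$ *improves* $i$ if $\sigma(i)\in P_i$, leaves him *unaffected* if $\sigma(i)\in E_i$, and *harms* him otherwise. It is *indifferent* to $\mu$ if it leaves everyone unaffected. The allocation $\mu$ is *Pareto efficient* if every allocation that improves someone harms someone. It is *individually rational* if $\omega(i)\notin P_i$ for all $i$.

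In examples, the objects omitted from an agent's list are tied at the bottom.

### 2.2 Strong core, weak core, and rectified strong core

**Definition 1.** A coalition $C$ *weakly blocks* $\mu$ via $\sigma$ if $\sigma(C)=\omega(C)$, and $\sigma$ harms no member of $C$ and improves at least one. An *outside option* of an unaffected member $i$ is an object in $E_i\setminus\omega(C)$. The block is *strong* if every member is improved. It is a *rectification block* if no unaffected member has an outside option.

The *strong core*, the *rectified strong core* and the *weak core* consist of the allocations with no weak block, no rectification block and no strong block, respectively. Each of these sets is contained in the next.

**Example 1.** Agents $1,2,3,4$ own $a,b,c,d$. Agent 1 is indifferent among all objects, and
$$2:\ a\succ d\succ b,\qquad 3:\ \{a,b\}\succ c,\qquad 4:\ b\succ d .$$
Let $\mu=(c,d,a,b)$. Only agent 2 can be improved, and only with $a$. Agents 3 and 4 together need $a$ and $b$, so $\mu$ is efficient. A rectification block must include agent 1, hence everyone, which efficiency rules out. So $\mu$ is in the rectified strong core.

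Yet agent 2 could take back $b$ and swap it with agent 3. The result is $\sigma=(c,a,b,d)$, via which $\{1,2,3\}$ weakly blocks $\mu$. This block is discarded only because agent 1 has the outside option $d$. But the owner of $d$ needs $b$ to keep his welfare, and $b$ belongs to the agent who complains.

## 3 Defensible core

### 3.1 Definition and main result

**Definition 2.** Fix an allocation $\mu$.

1. A possibly empty set $A\subseteq I$ is *self-sufficient* if there is a bijection $\nu:A\to\omega(A)$ with $\nu(j)\in E_j$ for all $j\in A$. We call $\nu$ a *witness*.
2. A set $A$ *defends* $\mu$ against $i\notin A$ if $A$ is self-sufficient and every allocation that improves $i$ harms a member of $A$.
3. A coalition $S$ *objects* to $\mu$ if no subset of $I\setminus S$ defends $\mu$ against any member of $S$.

The **defensible core** consists of the allocations to which no coalition objects. We call them *defensible*.

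The members of $S$ need not gain from their own endowments, nor gain simultaneously. Either requirement would make objections rarer and the existence theorem weaker. The definition depends on $\mu$ only through welfare, so the defensible core is closed under indifference.

To compare the two definitions, let $C$ weakly block $\mu$ via $\sigma$. Call an outside option $o$ of an unaffected member $i$ *attainable* if some self-sufficient set contains $i$, contains no improved member of $C$, and has a witness that gives $o$ to $i$. In Example 1, $d$ is not attainable.

**Theorem 1.** *In every housing market, the defensible core is nonempty, and it equals the strong core whenever the strong core is nonempty. Every defensible allocation $\mu$ has the following properties.*

*(i) It is Pareto efficient.*

*(ii) In every weak block of $\mu$, some unaffected member has an attainable outside option. In particular, $\mu$ is in the rectified strong core and in the weak core.*

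*(iii) Every allocation that is not indifferent to $\mu$ is weakly blocked by some coalition via an allocation that gives each member $j$ an object indifferent to $\mu(j)$.*

By (ii), the allocation $\mu$ of Example 1 is not defensible. Zhang (2025, Proposition 1) shows that his condition cannot be relaxed among regular rules that look only at the numbers $|E_i|$ and $|E_i\cap\omega(C)|$. Part (ii) shows that it can be relaxed once the indifferences of other agents are taken into account.

### 3.2 Characterization and verification

Call $D\subseteq I$ *closed* at $\mu$ if $R_j\subseteq\mu(D)$ for all $j\in D$. Let $D_i$ be the smallest closed set with $P_i\subseteq\mu(D_i)$. To compute it, start with the holders of $P_i$, and keep adding the holders of $R_j$ for each agent $j$ already included.

**Theorem 2.** *An allocation of a housing market is defensible if and only if the agents can be ordered so that, for each $i$, the set $D_i$ is contained in a self-sufficient set of agents who precede $i$. Such an order or an objecting coalition can be found in polynomial time, with at most $n^2$ bipartite matching computations.*

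**Proposition 1.** *Deciding whether a given allocation is in the rectified strong core is coNP-complete. This holds even if the allocation is Pareto efficient and each agent has at most three indifference classes.*

### 3.3 Tightness of self-sufficiency

One might give the right to defend to other groups. The *pattern* of $A$ at $\mu$ is the family $(Z_i)_{i\in A}$, where $Z_i=\{j\in A:\omega(j)\in E_i\}$. Let agents be drawn from an infinite pool. A *protection rule* $q$ declares, for every finite set $A$ and every family $(Z_i)_{i\in A}$ of its subsets, whether $A$ is protected. The empty set is always protected, and no anonymity is assumed.

The *$q$-core* is obtained by replacing "self-sufficient" with "protected" in Definition 2. Self-sufficiency is itself a protection rule: it asks for a permutation $f$ of $A$ with $f(i)\in Z_i$ for all $i$.

**Proposition 2.** *The $q$-core is nonempty and individually rational in every housing market if and only if $q$ is self-sufficiency.*

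## 4 Finding defensible core allocations

The algorithm keeps a set $A$ of admitted agents, initially empty, and an injection $\nu:A\to O$. Objects outside $\nu(A)$ are *free*. While $A\ne I$, it performs the following step.

- **Locking.** Draw an arc $\nu(j)\to o$ whenever $j\in A$ and $o\sim_j\nu(j)$. An object of $\nu(A)$ is *locked* if no path leads from it to a free object.
- **Pointing.** Each agent outside $A$ points to a favorite among the unlocked objects. Each unlocked object of $\nu(A)$ points to the next object on a shortest path to the set of free objects. Each free object points to its owner, or to any agent outside $A$ if its owner is in $A$. The last case arises only in Section 6.
- **Trading.** Choose a cycle of pointers. Its agents are admitted and take the objects they point to. If $\nu(j)$ is on the cycle, then $j$ exchanges it for the object to which it points.

The output is the final $\nu$.

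**Proposition 3.** *The algorithm stops within $n$ steps, and its output is defensible.*

The known generalizations of TTC also produce defensible allocations. A *trading run* starts from $\omega$ and applies two operations, in any order, until everyone has left.

- In a *trade*, remaining agents exchange objects along a cycle, and each receives a favorite remaining object.
- In a *departure*, a group leaves with the objects it holds. Each member must hold a favorite remaining object, and all his favorite remaining objects must be held by the group.

Zhang's generalized TTC algorithm is of this form. So are the strategy-proof mechanisms of Alcalde-Unzu and Molis (2011) and Jaramillo and Manjunath (2012).

**Proposition 4.** *In a housing market, $\mu$ is indifferent to the outcome of a trading run if and only if there are self-sufficient sets*
$$\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_r=I\quad\text{with}\quad D_i\subseteq A_{k-1}\text{ for all }k\ge1,\ i\in A_k .$$
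*Every such allocation is defensible, and the converse can fail. Deciding whether such a chain exists is NP-complete.*

Thus, unless NP = coNP, no notion of blocking with polynomial-size, efficiently checkable blocks can select exactly the outcomes of trading runs up to indifference.

## 5 Other cooperative solutions

### 5.1 Exclusion core

Given $\mu$ and $C$, let $\bar C$ be the smallest superset of $C$ that contains every $j$ with $\mu(j)\in\omega(\bar C)$. Following Balbuzanov and Kotowski (2019), $C$ *exclusion blocks* $\mu$ via $\sigma$ if $\sigma$ improves all members of $C$ and every harmed agent $j$ has $\mu(j)\in\omega(\bar C)$. The block is *direct* if every harmed $j$ has $\mu(j)\in\omega(C)$. These notions define the *exclusion core* and the larger *direct exclusion core*. The allocation $\mu$ of Example 1 is directly exclusion blocked by $\{2\}$.

Exclusion can be combined with Zhang's condition. Let $\hat C$ be the smallest superset of $C$ that contains every $j$ with $E_j\subseteq\omega(\hat C)$. Say that $C$ *class-exclusion blocks* $\mu$ via $\sigma$ if

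1. $\sigma$ harms no member of $C$ and improves at least one;
2. every unaffected member $i$ has $E_i\subseteq\omega(C)$;
3. every harmed agent $j$ has $\mu(j)\in\omega(\hat C)$.

The resulting *class-exclusion core* lies in the direct exclusion core. Earlier versions of Zhang's paper proposed a second core built on exclusion rights. This definition is our rendering of that idea, and it may differ from his in detail.

**Proposition 5.** *In every housing market, the defensible core contains the exclusion core and is contained in the class-exclusion core.*

### 5.2 Bargaining set

We use the definition of Yılmaz and Yılmaz (2022), as presented by Zhang (2025). When $C$ weakly blocks $\mu$ via $\sigma$, outsiders whose $\mu$-cycle meets $C$ receive their endowments under $\sigma$, and the other outsiders keep their assignments. A *counter-block* is a weak block of $\sigma$ by a coalition that meets $C$, in which each member $j$ receives an object indifferent to $\mu(j)$. The *bargaining set* consists of the weak core allocations at which every weak block has a counter-block.

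**Proposition 6.** *In every housing market, the defensible core is contained in the bargaining set.*

Intersecting the earlier solutions does not recover the defensible core.

**Proposition 7.** *For each $m\ge1$ there is a housing market with $3m+3$ agents whose defensible core has exactly two elements up to indifference, while at least $2^{m+1}$ pairwise non-indifferent allocations lie simultaneously in the rectified strong core, the class-exclusion core and the bargaining set.*

## 6 General ownership

An *economy* has finite sets $I$ and $O$ with $|O|\ge|I|$, and weak preferences over $O$. Each $C\subseteq I$ owns a set $\omega(C)\subseteq O$. We assume that $\omega(\emptyset)=\emptyset$, that $\omega(I)=O$, and that $\omega$ is monotone under inclusion. Allocations are injections $I\to O$, and weak and strong blocks require $\sigma(C)\subseteq\omega(C)$.

A set $A$ is now self-sufficient if there is an injection $\nu:A\to O\setminus\omega(I\setminus A)$ with $\nu(j)\in E_j$ for all $j\in A$. So $A$ may use any object that the others cannot claim without it. The rest of Definition 2 is unchanged.

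Agent $i$ is a *veto owner* of $o$ if $o\notin\omega(I\setminus\{i\})$. Ownership is *private* if each object has one owner and $\omega(C)$ is the set of objects with owners in $C$. An agent may then own any number of objects.

In a *simple economy* of Balbuzanov and Kotowski (2019), preferences are strict, and each object belongs to exactly those coalitions that contain a fixed nonempty set of co-owners. Agents may also receive nothing. We model this by giving each agent a private copy of a null object, with all copies tied.

**Theorem 3.** *Fix $I$, $O$ and $\omega$ as above.*

*(i) The defensible core is nonempty for every profile of weak preferences if and only if every object has a veto owner.*

*(ii) Every defensible allocation is Pareto efficient and in the weak core.*

*(iii) Under private ownership, part (iii) of Theorem 1 holds, and the defensible core equals the strong core whenever the strong core is nonempty.*

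*(iv) In a simple economy, the defensible core is contained in the exclusion core.*

Parts (i) and (iv) imply Balbuzanov and Kotowski's existence theorem for simple economies.

Zhang's definition, read literally, loses existence already under private ownership, as a variant of their example shows. Let agent 1 own $a$ and $b$ and rank $a$ first. Let agents 2 and 3 each own another object and rank $b$ first, with all preferences strict. Agent 1 must receive $a$. He then forms a rectification block with an agent who lacks $b$.

## 7 Conclusion

In housing markets, the conclusions of Zhang's theorem survive when agents may press any claim that no self-sufficient group of outsiders can resist. The resulting core refines the rectified strong core and the bargaining set, and its members can be recognized in polynomial time.

It is not the smallest nonempty solution with the properties in Theorem 1, since Proposition 4 describes a smaller one that is hard to recognize. Our uniqueness result applies only to protection rules. We also leave open how the defensible core relates, under joint ownership, to the rectified core and the refined exclusion core of Zhang (2021).

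# Appendix

## A Proof of Theorem 1

**Nonemptiness** is Proposition 3, whose proof in Appendix D does not use this theorem. Let $\mu$ be defensible.

**(i)** If some allocation improves $i$ and harms nobody, then no set defends $\mu$ against $i$. So $\{i\}$ objects, a contradiction.

**(ii)** Suppose $C$ weakly blocks $\mu$ via $\sigma$ and no unaffected member has an attainable outside option. Let $S$ be the set of improved members. Take any self-sufficient $A\subseteq I\setminus S$, with witness $\nu$.

Each $j\in A\cap C$ is unaffected. If $\nu(j)$ were outside $\omega(C)$, it would be an attainable outside option. Hence $\nu(A\cap C)\subseteq\omega(A\cap C)$. Counting gives equality, and so $\nu(A\setminus C)=\omega(A\setminus C)$.

The map equal to $\sigma$ on $C$, to $\nu$ on $A\setminus C$, and to $\omega$ elsewhere is therefore an allocation. It improves every member of $S$ and harms no member of $A$. Since $A$ was arbitrary, $S$ objects, a contradiction.

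**(iii)** Let $\rho$ not be indifferent to $\mu$, and let $S$ be the set of agents whom $\rho$ improves. If $S=\emptyset$, then $I$ weakly blocks $\rho$ via $\mu$.

Otherwise some $A\subseteq I\setminus S$, with witness $\nu$, defends $\mu$ against a member of $S$. Then $\rho$ harms some member of $A$ and improves none. So $A$ weakly blocks $\rho$ via any allocation that extends $\nu$.

**Coincidence.** Let $\rho$ be in the strong core. By (iii), every defensible allocation is indifferent to $\rho$. Both cores are closed under indifference, so every defensible allocation is in the strong core. Since a defensible allocation exists, $\rho$ is defensible too. ∎

## B Proofs of Theorem 2 and Proposition 1

We often use the following counting fact: an allocation or witness that gives each member $j$ of a closed set $D$ an object of $R_j$ maps $D$ onto $\mu(D)$. The next lemma is the standard alternating path argument of matching theory.

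**Lemma 1.** *Let $i\notin A$. Draw an arc $\mu(j)\to o$ for all $j\in A$ and $o\in R_j$. The following are equivalent.*

*(a) Every allocation that improves $i$ harms a member of $A$.*

*(b) Every object in $P_i$ or reachable from $P_i$ lies in $\mu(A)$.*

*(c) $D_i\subseteq A$.*

**Proof.** If (b) fails, take a shortest path $o_0,\dots,o_k$ from $P_i$ to $O\setminus\mu(A)$, where $k\ge0$. Give $o_0$ to $i$, and give $o_{\ell+1}$ to the holder of $o_\ell$ for $\ell<k$. Let the other members of $A$ keep their objects, and complete the allocation arbitrarily. This violates (a).

If (b) holds, the holders of the objects described there form a closed subset of $A$ that holds $P_i$. This gives (c).

If (c) holds, an allocation that harms no member of $A$ gives all of $\mu(D_i)\supseteq P_i$ to $D_i$. It cannot improve $i$, which gives (a). ∎

In particular, if $A$ defends $\mu$ against $i$ and has witness $\nu$, then
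$$D_i\subseteq A\quad\text{and}\quad P_i\subseteq\mu(D_i)=\nu(D_i)\subseteq\omega(A).\tag{1}$$

**Proof of Theorem 2.** Suppose the order exists. By Lemma 1, the first member of any coalition $S$ faces a defending set made of his predecessors. That set avoids $S$, so $S$ does not object.

Conversely, build a list, with $F$ the set of agents listed so far. Append any $i\notin F$ for which some self-sufficient $A$ satisfies $D_i\subseteq A\subseteq F$. If everyone is listed, we have the order. Otherwise $I\setminus F$ objects, by Lemma 1.

At most $n^2$ pairs $(F,i)$ are tested. To test one, first check that $D_i\subseteq F$. Then form the bipartite graph on $F$ and $\omega(F)$ that joins each $j$ to $E_j\cap\omega(F)$, and also joins each $j\notin D_i$ to $\omega(j)$.

A suitable $A$ gives a perfect matching: use its witness on $A$ and $\omega$ on $F\setminus A$. Conversely, given a perfect matching, delete the agents outside $D_i$ who are matched to their endowments. The remaining agents form a suitable $A$. ∎

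**Proof of Proposition 1.** A rectification block can be checked in polynomial time, so the problem is in coNP. For hardness we use Exact Cover, which is NP-complete (Karp, 1972). It asks whether a family $\mathcal F$ of nonempty subsets of a nonempty finite set $U$ contains a partition of $U$.

Let $V=U\cup\{(e,T):e\in T\in\mathcal F\}$. Join each $(e,T)$ to $e$, so that $V$ is a disjoint union of stars. Put
$$Q(e)=U,\qquad Q(e,T)=U\cup\{(e',T):e'\in T\}.$$
Note that $v\in Q(v)$ for all $v$. Call a nonempty $W\subseteq V$ *good* if $Q(v)\subseteq W$ for all $v\in W$, and some permutation $\pi$ of $W$ sends each vertex to a neighbor.

A good set contains $U$ and exactly one leaf of each star. The sets $T$ that occur in it therefore partition $U$. Conversely, a partition gives a good set, namely $U$ together with the pairs $(e,T)$ for its parts $T$.

Create agents $z,z'$ and, for each $v\in V$, agents $a_v,b_v,c_v$:

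| Agent | Preference | Object under $\mu$ |
|---|---|---|
| $a_v$ | $\{\omega(b_u):u\in Q(v)\}$ | $\omega(b_v)$ |
| $b_v$ | $\{\omega(a_u):u\text{ adjacent to }v\}\succ\omega(c_v)$ | $\omega(c_v)$ |
| $c_v$ | $\{\omega(a_v),\omega(z)\}$ | $\omega(a_v)$ |
| $z'$ | $\omega(z)$ | $\omega(z)$ |
| $z$ | all objects tied | $\omega(z')$ |

Only the agents $b_v$ can be improved, and only with objects $\omega(a_u)$. An allocation that harms nobody gives $\omega(z)$ to $z'$, and hence each $\omega(a_u)$ to $c_u$. So $\mu$ is efficient.

If $W$ is good, then $\{a_v,b_v:v\in W\}$ has a rectification block. Each $a_v$ keeps $\omega(b_v)$, and each $b_v$ takes $\omega(a_{\pi(v)})$.

Conversely, suppose $C$ has a rectification block. If $z\in C$, then $C=I$, contrary to efficiency. So $z\notin C$. The agents $z'$ and $c_v$ are then outside $C$, because they would be unaffected and have the outside option $\omega(z)$. Hence every $b_v\in C$ is improved.

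Let $W=\{v:a_v\in C\}$ and $W'=\{v:b_v\in C\}\neq\emptyset$. Each $a_v\in C$ is unaffected, so $Q(v)\subseteq W'$ for $v\in W$. In particular $W\subseteq W'$. The objects received by the agents $b_v$ define an injection $W'\to W$ along edges. Thus $W=W'$, and this set is good. ∎

## C Proof of Proposition 2

Theorem 1 gives the "if" part. Suppose the $q$-core is always nonempty and individually rational.

*Every protected pattern is self-sufficient.* Suppose $(Z_i)_{i\in A}$ is protected but not self-sufficient. Write $Z(D)=\bigcup_{i\in D}Z_i$, and choose $D\subseteq A$ to maximize $\delta=|D|-|Z(D)|$. By the deficiency form of Hall's theorem, $\delta\ge1$, and all but $\delta$ agents $i\in A$ can be matched to distinct members of their sets $Z_i$.

Add a set $Y$ of $\delta$ new agents, each of whom ranks his endowment strictly first. Give each $i\in A$ the top class $\omega(Z_i\cup Y)$. Let $\mu$ follow the matching, give $\omega(Y)$ to the unmatched members of $A$, and give the leftover objects to $Y$. The pattern of $A$ at $\mu$ is $(Z_i)_{i\in A}$.

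Members of $A$ cannot be improved, so the empty set defends against them. An allocation that harms no member of $A$ gives all $|D|$ objects of $\omega(Z(D)\cup Y)$ to $D$. So $A$ defends against every member of $Y$. No coalition objects, and $\mu$ is in the $q$-core. But $\mu$ is not individually rational, a contradiction.

It follows that the $q$-core is always contained in the defensible core.

*Every self-sufficient pattern is protected.* Suppose $(Z_i)_{i\in A}$ is self-sufficient but unprotected, so $A\neq\emptyset$. Give each $i\in A$ the top class $\omega(Z_i)$. Add one agent $y$ who prefers every object of $\omega(A)$ to his own. Let $\rho$ give top objects to all members of $A$ and $\omega(y)$ to $y$.

A weak block of $\rho$ must improve $y$. It then gives $\omega(y)$ to a coalition member in $A$, who is harmed. So $\rho$ is in the strong core. By Theorem 1, every member of the $q$-core is indifferent to $\rho$.

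At such an allocation $A$ has the given pattern, and $D_y=A$. By Lemma 1, only $A$ could defend against $y$, and $A$ is unprotected. So $\{y\}$ objects and the $q$-core is empty, a contradiction. ∎

## D Proofs of Propositions 3 and 4

**Proof of Proposition 3.** We use only that $|O|\ge|I|$ and that each object has one designated owner.

While $A\neq I$ there is a free object, so all pointers are defined and a cycle exists. A pointer from one object to another reduces the distance to the free objects. Hence every cycle contains an agent, and there are at most $n$ steps.

In a trade, each object on the cycle gets exactly one new holder, determined by its predecessor on the cycle. Its old holder, if any, moves on. So $\nu$ stays injective. The owner of a free object on the cycle is either in $A$ already or is admitted in this step. So every object of $\nu(A)$ always has its owner in $A$. An admitted agent's welfare never changes. Therefore every set $A$ that occurs is self-sufficient at the output $\mu$.

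Arcs from locked objects lead only to locked objects, and locked objects are never traded. Hence a locked object stays locked and keeps its holder.

Consider the start of the step that admits $i$. Let $A$ be the admitted set, $L$ the set of locked objects, and $D\subseteq A$ their holders, so that $L=\mu(D)$. For $j\in D$, we have $E_j\subseteq L$ by the definition of the arcs. We also have $P_j\subseteq L$, because the objects of $P_j$ were locked when $j$ was admitted. So $D$ is closed.

Likewise $P_i\subseteq L$. An allocation that harms no member of $A$ gives all of $L$ to $D$, so it does not improve $i$. Thus $A$ defends $\mu$ against $i$.

Given a coalition $S$, apply this to a member admitted earliest. The corresponding $A$ avoids $S$, so $S$ does not object. ∎

**Proof of Proposition 4.** The chain condition depends on $\mu$ only through welfare. Indeed, by the counting fact, indifferent allocations have the same closed sets and assign each of them the same set of objects.

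*From a run to a chain.* Let $\mu$ be the outcome of a run. Call an agent *active* once he has traded or departed. From then until he leaves, he holds a favorite remaining object, and his welfare stays at its final level. Inactive agents hold their endowments. So the successive sets of active agents are self-sufficient.

At any time, the set $G$ of departed agents is closed, since every object of $R_j$ leaves no later than $j$. Just before the operation that activates $i$, we have $P_i\subseteq\mu(G)$. So $D_i\subseteq G$, and all members of $G$ are already active. The successive active sets thus form a chain.

*From a chain to a run.* Let $G_k=\bigcup_{i\in A_k}D_i$. These sets are closed and increasing, with $G_0=\emptyset$ and $G_k\subseteq A_{k-1}$. We reach, for each $k$, the following state:

- exactly the agents of $G_k$ have left, with the objects $\mu(G_k)$;
- the agents of $A_k$, including those who left, hold $\omega(A_k)$ and have their welfare under $\mu$;
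- all other agents hold their endowments.

For $k=0$ this is the initial state. Assume it for $k-1$. The closed set $G_k\subseteq A_{k-1}$ holds $\mu(G_k)$. Each $j\in G_k\setminus G_{k-1}$ has $P_j\subseteq\mu(G_{k-1})$ and $E_j\subseteq\mu(G_k)$. So this group, if nonempty, may depart.

A witness for $A_k$ maps $G_k$ onto $\mu(G_k)$. It therefore permutes the objects now held by $A_k\setminus G_k$. It gives each such agent $j$ a favorite remaining object, because $P_j\subseteq\mu(G_k)$. Trading along its cycles yields state $k$. After state $r$, all remaining agents depart together.

*Defensibility.* Order the agents by their first appearance in the chain and apply Theorem 2.

*A class of markets.* Take a directed multigraph in which each vertex has equal in-degree and out-degree. Vertices are object types. An arc $s\to t$ is an agent $i$ who owns an object of type $s$ and holds one of type $t$ under $\mu$. His class $E_i$ consists of all objects of type $t$. A set of arcs is then self-sufficient exactly when it is *balanced*, meaning that it has equal in-degree and out-degree everywhere.

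An arc $i$ may have a *key* $t'$. This is a type entered by exactly one arc $e(t')$, and $e(t')$ has no key. In that case $P_i$ consists of the unique object of type $t'$, so $D_i=\{e(t')\}$. An arc without a key has $P_i=\emptyset$.

*Failure of the converse.* Take arcs $x\to u$, $x'\to u$, $w\to x$ and $w\to x'$. Add two arcs $u\to v$, one with key $x$, and two arcs $v\to w$, one with key $x'$. Each of $e(x)$ and $e(x')$ lies on a cycle of keyless arcs. Listing the keyless arcs first shows that $\mu$ is defensible.

In a chain, the first set that contains both $e(x)$ and $e(x')$ contains both keyed arcs, by balance. The preceding set must then contain both $e(x)$ and $e(x')$, a contradiction.

*Complexity.* A chain without repeated sets is a polynomial-size certificate. For hardness, take an instance of 3-SAT with clauses $1,\dots,m$, each with three literals. Create the following arcs.

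- For each variable $x$, create two arcs $u_x\to v_x$, one of them with key $f$. For both literals $\ell$ of $x$, create $\ell\to u_x$ and $v_x\to\ell$.
- For each clause $c$, create three arcs $s_{c-1}\to s_c$ keyed by its literals, and two arcs $s_c\to s_{c-1}$.
- Create $f\to s_0$ and $s_m\to f$.

The graph is balanced. Given a satisfying assignment, let $A_1$ consist of the keyless triangles through the true literals. To get $A_2$, add a cycle $f\to s_0\to\dots\to s_m\to f$ whose keys are true literals. To get $A_3$, add the remaining triangles of the variables. With $A_4=I$, this is a chain.

Conversely, given a chain, let $A_k$ be its first set containing $e(f)$. No arc with key $f$ is in $A_k$. By balance at $v_x$, the set $A_k$ contains $e(\ell)$ for at most one literal $\ell$ of each variable $x$. Make these literals true.

For each clause $c$, the arc $e(f)$ leaves $\{s_c,\dots,s_m\}$, so some arc of $A_k$ enters that set. This arc is keyed by a literal $\ell$ of $c$. Hence $e(\ell)\in A_{k-1}$ and $\ell$ is true. ∎

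## E Proofs of Propositions 5, 6, and 7

**Proof of Proposition 5.** *First inclusion.* Suppose $S$ objects to $\mu$. We construct an exclusion block. The union $A$ of the $\mu$-cycles that avoid $S$ is self-sufficient. In the graph of Lemma 1 for $A$, each $i\in S$ therefore has an object in $P_i$ from which a path, possibly of length zero, leads to $O\setminus\mu(A)$.

For each $\mu$-cycle $\Gamma$ that meets $S$, choose $i_\Gamma\in S\cap\Gamma$ and let him point to such an object. Let every object of $\mu(\Gamma)$ point to $i_\Gamma$. Let every object of $\mu(A)$ that can reach $O\setminus\mu(A)$ point to the next object on a shortest path there. These pointers contain a cycle, and its set $C$ of agents is nonempty.

Each member of $C$ takes the object he points to. Each member of $A$ whose object is on the cycle takes the next object. For $i_\Gamma\in C$, exactly one object of $\mu(\Gamma)$ is on the cycle. Its holder, if different from $i_\Gamma$, takes $\mu(i_\Gamma)$. All others keep their objects.

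This allocation improves all members of $C$. Any harmed agent held an object of $\mu(\Gamma)=\omega(\Gamma)$ for a cycle $\Gamma$ that meets $C$, and such a cycle lies in $\bar C$. So $C$ exclusion blocks $\mu$.

*Second inclusion.* Suppose $C$ class-exclusion blocks a defensible $\mu$ via $\sigma$. Let $S$ be the set of improved members. Some $A\subseteq I\setminus S$, with witness $\nu$, defends against some $i\in S$.

Members of $A\cap C$ are unaffected, so their classes $E_j$ lie in $\omega(C)$. Hence $\nu(A\cap C)=\omega(A\cap C)$ and $\nu(A\setminus C)=\omega(A\setminus C)$. Each $j\in A\setminus C$ thus has an object of $E_j$ in $\omega(A\setminus C)$. So no member of $A\setminus C$ can be the first of that set to be added when $\hat C$ is built from $C$. Therefore $\hat C\cap A=C\cap A$.

Let $X=\mu(D_i)$. By (1),
$$X\cap\omega(\hat C)=X\cap\omega(C)=\nu(D_i\cap C).$$
This set contains $\mu(D_i\cap C)$, and equals it by counting. So no member of $D_i\setminus C$ holds an object of $\omega(\hat C)$. It follows that $\sigma$ harms no member of $D_i$. Then $\sigma(D_i)=X\supseteq P_i$, and $\sigma$ cannot improve $i$, a contradiction. ∎

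**Proof of Proposition 6.** A defensible $\mu$ is in the weak core, and so is individually rational. Let $C$ weakly block it via $\sigma$, with $\sigma$ specified outside $C$ as in Section 5.2. Then $\sigma$ improves nobody outside $C$.

Let $S$ be the set of improved agents. Some $A\subseteq I\setminus S$, with witness $\nu$, defends against a member of $S$. As in Theorem 1(iii), $A$ weakly blocks $\sigma$ via an extension of $\nu$.

If $A$ and $C$ were disjoint, we could use $\sigma$ on $C$ and $\nu$ on $A$. This would improve all members of $S$ without harming $A$, which is impossible. So $A$ meets $C$ and gives a counter-block. ∎

**Proof of Proposition 7.** The agents are $z,w_1,w_2$ and $a_k,b_k,c_k$ for $k=1,\dots,m$. Write $y=\omega(z)$. The preferences are
$$a_k:\ \{\omega(c_k),y\}\succ\omega(b_k),\qquad b_k:\ \omega(c_k)\succ\omega(b_k),\qquad c_k:\ \{\omega(a_k),y\},$$
$$z:\ \{\omega(w_1),\omega(w_2)\},\qquad w_1,w_2:\ y .$$

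*The defensible core.* Let $\mu$ be defensible. Let $S$ consist of those among $z,w_1,w_2$ who lack a top object. A self-sufficient set that avoids $S$ contains $z$ if and only if it contains some $w_h$. If $S$ contained $z$, or both $w_1$ and $w_2$, such a set would contain none of the three agents. Then $S$ would object, by (1). So $z$ has a top object and one agent $w_h$ has $y$.

Now fix $k$, and let $S$ consist of those among $a_k,c_k$ who lack a top object. Suppose $S\ne\emptyset$. Then some $A\subseteq I\setminus S$, with witness $\nu$, defends against some $i\in S$. Let $j$ be the other agent of the pair.

Both $y$ and $\omega(j)$ lie in $P_i$, so (1) gives $w_h,j\in A$. Then $j\notin S$, and so $\nu(j)\in\{y,\omega(i)\}$. But $\nu(w_h)=y$ and $i\notin A$, a contradiction.

So $a_k$ and $c_k$ swap endowments, and $b_k$ keeps his by individual rationality. Welfare is thus determined by $h$. Both values of $h$ occur, by nonemptiness and symmetry.

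*The other solutions.* For $J\subseteq\{1,\dots,m\}$, define $\mu_J$ as follows.

- Agents $z$ and $w_1$ swap endowments, and $w_2$ keeps his.
- For $k\notin J$, agents $a_k$ and $c_k$ swap endowments, and $b_k$ keeps his.
- For $k\in J$, agents $a_k,b_k,c_k$ receive $\omega(b_k),\omega(c_k),\omega(a_k)$, respectively.

Together with their images under the exchange of $w_1$ and $w_2$, these are $2^{m+1}$ pairwise non-indifferent allocations. It suffices to treat $\mu_J$.

Every $P_i$ lies in $X=\{y,\omega(c_1),\dots,\omega(c_m)\}$, and the holders of $X$ form a closed set. If none of them is harmed, then $w_1$ keeps $y$, each $\omega(c_k)$ stays with its holder, and nobody is improved. In particular, $\mu_J$ is efficient.

Suppose $C$ has a rectification block or a class-exclusion block. If $z\in C$, he is unaffected, so $w_1,w_2\in C$. Then $w_1$ keeps $y$ and $w_2$ is unaffected. This forces $C=I$, contrary to efficiency. So $z\notin C$. The agents $w_1,c_1,\dots,c_m$ cannot be improved and have $y$ in their classes $E_i$, so they too are outside $C$.

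Each of $z,w_1,c_1,\dots,c_m$ has an endowment of this same group in his class $E_i$. So the group avoids $\hat C$, and $X\cap\omega(\hat C)=\emptyset$. A rectification block then has no object of $X$ to assign, and a class-exclusion block harms no holder of $X$. In both cases nobody is improved, a contradiction.

It remains to counter every weak block of $\mu_J$, say by $C$ via $\sigma$. If $\sigma(w_1)\ne y$, then $w_1\notin C$, and the convention of Section 5.2 implies $z\in C$. The swap of $z$ and $w_1$ is a counter-block.

If $\sigma(w_1)=y$, an improved member receives some $\omega(c_k)$. Then $c_k\in C$ receives $\omega(a_k)$, so $a_k\in C$. If $k\notin J$, agent $a_k$ would have to keep $\omega(c_k)$. So $k\in J$, and $b_k$ is harmed. The agents $b_k,c_k,z,w_2$ now counter-block by taking $\omega(c_k),y,\omega(w_2),\omega(b_k)$, respectively. ∎

## F Proof of Theorem 3

**(ii)** Efficiency follows as in Theorem 1(i). Suppose $C$ strongly blocks $\mu$ via $\sigma$, and let $A\subseteq I\setminus C$ have witness $\nu$. The set $\nu(A)$ avoids $\omega(I\setminus A)\supseteq\omega(C)$. So $\sigma$ on $C$ and $\nu$ on $A$ extend to one allocation. It improves all members of $C$ and harms no member of $A$. Hence $C$ objects.

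**(i)** Suppose every object has a veto owner. Designate one for each object and run the algorithm of Section 4. If the designated owner $i$ of $o$ is in $A$, then $o\notin\omega(I\setminus A)$, because $\omega(I\setminus A)\subseteq\omega(I\setminus\{i\})$. So each admitted set is self-sufficient, and the proof of Proposition 3 applies unchanged.

Conversely, suppose $o$ has no veto owner. Then $|I|\ge2$, since $\omega(\emptyset)=\emptyset$. Let everyone rank $o$ strictly first. By (ii), a defensible allocation gives $o$ to some agent $k$. Since $o\in\omega(I\setminus\{k\})$, the set $\{k\}$ is not self-sufficient. The empty set does not defend against any other agent. So $I\setminus\{k\}$ objects, and the defensible core is empty.

**(iii)** Under private ownership, $O\setminus\omega(I\setminus A)=\omega(A)$, and every object has a veto owner. The last two parts of Appendix A apply unchanged.

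**(iv)** We may assume that each agent who receives the null object holds his own copy. Suppose $C$ exclusion blocks $\mu$ via $\sigma$, and let $A\subseteq I\setminus C$ be self-sufficient. Preferences are strict apart from the null copies, so $\mu(A)\cap\omega(I\setminus A)=\emptyset$. Therefore $\bar C\subseteq I\setminus A$, and no member of $A$ holds an object of $\omega(\bar C)$. Thus $\sigma$ improves all members of $C$ and harms no member of $A$. Hence $C$ objects. ∎
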